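\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\graph}{graph}

\begin{document}

\title{\textbf{Finitely Many Messages, Infinitely Many States:\\ Mixed Nash Implementation with Lotteries and Transfers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite mechanisms avoid the integer games of implementation theory, but they appear to be confined to rules with finitely many outcomes. We show that they are not, once the agents' mixing is counted as part of the lottery that the mechanism delivers. We consider complete-information environments with at least three agents, finitely many alternatives, lotteries, quasilinear transfers, and a compact semialgebraic set of valuation profiles, such as a cube. A social choice function is the expected outcome of every mixed-strategy Nash equilibrium of one finite mechanism, exactly and at every state, if and only if it is Maskin monotonic, continuous and semialgebraic. We also characterize the implementable correspondences, which include the utilitarian and Lindahl correspondences. When the rule itself calls for no transfers, the mechanism's transfers can be made budget balanced and arbitrarily small. Pure equilibria need not exist, and transfers are exact only in expectation. We show that neither feature can be removed, and that the characterization fails with two agents.
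\end{abstract}

\section{Introduction}

A planner who does not know the preferences of a group of agents must fix the rules of a game for them to play. She implements a social choice rule if, whatever the preferences turn out to be, the equilibrium outcomes are those that the rule prescribes. Maskin (1999) identified the monotonicity condition that governs this problem for Nash equilibrium. His sufficiency proof, like most later ones, lets the agents name arbitrarily large integers. Jackson (1992) objected both to such devices and to the neglect of mixed equilibria. The cleanest answer to his objections is a finite mechanism all of whose mixed equilibria are taken into account. Chen, Kunimoto, Sun and Xiong (2021a), henceforth CKSX, gave that answer for environments with lotteries and transfers. On a finite state space, they implement every Maskin-monotonic social choice function by a finite mechanism.

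The finiteness of the state space matters. The agents of CKSX report preference profiles, and the extension of CKSX to a continuum of states uses a continuum of messages. Yet in public good provision, assignment and fair division, valuations range over intervals. It is natural to think that a finite mechanism can then do no better than approximate. Finitely many messages, it seems, cannot reveal whether the total value of a project is slightly positive or slightly negative.

This reasoning is correct for pure strategies, and it is correct for two agents. We show that it fails for mixed strategies with three or more agents, and we determine exactly what finite mechanisms can then achieve. Throughout, there are finitely many alternatives, utility is quasilinear, and information is complete. The outcome of a mixed equilibrium is the lottery over alternatives that it induces, together with the expected transfers.

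Our main result (Theorem \ref{thm:scf}) concerns any compact set of valuation profiles that is semialgebraic, that is, described by finitely many polynomial inequalities. With at least three agents, a social choice function is implementable by a finite mechanism if and only if it is Maskin monotonic, continuous and semialgebraic. Necessity is immediate. The content of the theorem is that finitely many messages impose no further restriction.

The proof has two parts. First, three of the agents place small, fair, zero-sum bets with one another. The bets allow the designer to post prices that depend on the agents' \emph{mixed} strategies, and each agent takes his own prices as given. Second, the designer runs a market in which every agent buys a lottery at personal prices. She reads the price profile as if it were the valuation profile, and she supplies the lottery that the rule prescribes there. If the prices form a possible state and the market clears, Maskin monotonicity says precisely that the outcome is right. If they do not form a possible state, she supplies a lottery with full support. Such a lottery is demanded only at prices equal to the true valuations, so this case cannot occur.

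We give three extensions, again for three or more agents. Theorem \ref{thm:scc} characterizes the implementable correspondences. A topological condition appears, and it holds automatically for convex or contractible values. Theorem \ref{thm:small} shows that the realized outcome can be kept arbitrarily close to its mean, that budget balance can be preserved at every message profile, and that a rule without transfers needs only arbitrarily small ones. In particular, for any bound on valuations, there is a finite mechanism with balanced and arbitrarily small transfers in which every Nash equilibrium chooses a surplus-maximizing alternative with probability one. Theorem \ref{thm:open} treats convex-valued rules on bounded semialgebraic state spaces that need not be closed.

Our notion of implementation is weaker than that of CKSX. They require a pure equilibrium, and they require the prescribed outcome at every message profile that is played. Under their notion a finite mechanism implements only constant functions on a connected state space. Proposition \ref{prop:limits} shows that mixing, on-path transfers and the third agent are each indispensable for our results.

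Section \ref{sec:lit} discusses earlier work and Section \ref{sec:pre} sets up the model. Section \ref{sec:main} proves the main result, Section \ref{sec:ext} gives the extensions, and Section \ref{sec:con} concludes. The remaining proofs are in the appendix.

\section{Related Literature}\label{sec:lit}

Abreu and Matsushima (1992, 1994) introduced the use of lotteries and fines to build finite mechanisms. CKSX combine their technique with Maskin's. Chen, Kunimoto, Sun and Xiong (2021b) and Banerjee, Chen and Sun (2025) obtain finite mechanisms for rationalizability and for correlated equilibrium. These finite mechanisms are built for finite state spaces. Mezzetti and Renou (2012) also drop the requirement of a pure equilibrium, in an ordinal model. We know of no earlier characterization of what a finite mechanism can implement exactly on a continuum of valuation profiles.

We borrow three ideas from this literature. Full-support lotteries make monotonicity vacuous (Matsushima, 1988; Abreu and Sen, 1991). An unwanted configuration can be made to force out the truth and so contradict itself (CKSX). Finally, fines can be made small by splitting the decision into many votes and disciplining the first one that goes wrong (Abreu and Matsushima, 1992, 1994).

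Our second source is the literature on the universality of Nash equilibrium. Bubelis (1979), Datta (2003), Daskalakis, Goldberg and Papadimitriou (2009), and Etessami and Yannakakis (2010) use mixing probabilities to do arithmetic. Levy (2016) and Vigeral and Viossat (2016) realize nonempty compact semialgebraic sets as projections of equilibrium sets. Vigeral (n.d.) realizes them as sets of equilibrium payoffs with three or more players, which is essentially the one-state case of Theorem \ref{thm:scc}. Closest to us, Levy (2016) represents continuous semialgebraic functions and convex-valued correspondences through games whose payoffs depend on a parameter. The gates and the polynomial encoding in our Lemma \ref{lem:bets} are adapted from these papers.

In that literature the builder of the game decides how payoffs depend on the parameter. A mechanism designer cannot. The state enters payoffs only through the agents' valuations of one common lottery, which is also the object to be computed, and the agents who compute it have an unknown stake in the result. This is why monotonicity appears in our theorems and not in theirs.

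Finally, Mount and Reiter (1974), Reichelstein and Reiter (1988), Nisan and Segal (2006), and Blumrosen, Nisan and Segal (2007) study how large message spaces must be. Segal (2007) shows that monotonic rules are verified by budget sets, and our Lemma \ref{lem:price} is a simple version of that link. The lower bounds in these papers concern what the realized messages reveal. In our mechanisms the information is carried by the probabilities with which messages are sent.

\section{Preliminaries}\label{sec:pre}

\subsection{Environment}

There are $n\ge 2$ agents and a finite set $A$ of at least two alternatives. An outcome is an element $x=(\ell,t)$ of $X=\Delta(A)\times\R^n$. We identify each alternative with its degenerate lottery. We normalize the value of one alternative $a_0$ to zero, so a valuation is an element of $V=\{v\in\R^A: v(a_0)=0\}$. An agent $i$ with valuation $\theta_i$ has utility
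\[
u_i((\ell,t),\theta_i)=\theta_i\cdot\ell+t_i .
\]
A state is a profile $\theta\in V^n$. It is commonly known to the agents, while the designer knows only that it lies in $\Theta\subset V^n$. A social choice function (SCF) is a map $f:\Theta\to X$. A social choice correspondence (SCC) assigns a nonempty set $F(\theta)\subset X$ to each state.

A subset of a Euclidean space is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function or correspondence is semialgebraic if its graph is. Except in Section \ref{sec:open}, we assume that
\[
\Theta \text{ is nonempty, compact and semialgebraic.}
\]
Finite sets, cubes and polytopes all qualify. We write $\|\cdot\|$ for the maximum norm, $\dist$ for the associated distance, and $\|\cdot\|_1$ for the sum norm. We fix $R>\max_{\theta\in\Theta}\|\theta\|$. The Euclidean projection onto a closed convex set $Z$ is denoted by $\Pi_Z$.

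We use three standard facts. For the first two, see Bochnak, Coste and Roy (1998, Section 2.2 and Theorem 2.7.2). For the third, see van den Dries (1998, Chapter 8, Section 3).
\begin{enumerate}
\item[(S1)] Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers images, compositions, closures, convex hulls, distance functions and the maps $\Pi_Z$.
\item[(S2)] An open semialgebraic set is a finite union of sets $\{Q_1>0,\dots,Q_k>0\}$, where the $Q_j$ are polynomials.
\item[(S3)] If $C\subset\R^d$ is nonempty, compact and semialgebraic, then for some $\delta>0$ there is a continuous semialgebraic retraction $\rho$ of $C^\delta=\{y:\dist(y,C)\le\delta\}$ onto $C$.
\end{enumerate}
By (S3), a continuous semialgebraic map $f$ from $C$ into a convex set extends to such a map on $\R^d$. One mixes $f\circ\rho$ with a constant, giving it weight $\max\{0,1-\dist(\cdot,C)/\delta\}$.

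\subsection{Mechanism and Solution}

A finite mechanism consists of finite message sets $M_i$, an allocation rule $g:M\to\Delta(A)$ and a transfer rule $\tau:M\to\R^n$, where $M=\prod_i M_i$. It is \emph{balanced} if $\sum_i\tau_i(m)=0$ for every $m$. Write $x(m)=(g(m),\tau(m))$. For a profile $\mu$ of independent mixed strategies, let
\[
x(\mu)=(g(\mu),\tau(\mu))=\sum_{m\in M}\mu(m)\,x(m).
\]
Agent $i$'s payoff at state $\theta$ is $u_i(x(\mu),\theta_i)$. Let $NE(\theta)$ be the set of mixed-strategy Nash equilibria.

\begin{definition}\label{def:impl}
A finite mechanism \emph{implements} $F$ if $\{x(\mu):\mu\in NE(\theta)\}=F(\theta)$ for every $\theta\in\Theta$. An SCF is treated as a single-valued SCC.
\end{definition}

Thus in every equilibrium the chosen alternative has exactly a prescribed distribution, and an alternative that the rule excludes is never chosen. Transfers are exact in expectation, which is all that matters to the agents. If one asked instead that $x(m)=f(\theta)$ at every profile $m$ played in equilibrium, then $f$ would have finite range. It would also be continuous by Lemma \ref{lem:nec} below, and hence constant if $\Theta$ is connected.

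\subsection{Maskin Monotonicity}

Let $\mathcal L_i(x,\theta_i)=\{x'\in X: u_i(x',\theta_i)\le u_i(x,\theta_i)\}$.

\begin{definition}
An SCC $F$ is \emph{Maskin monotonic} if, for all $p,\theta\in\Theta$ and $x\in F(p)$ such that $\mathcal L_i(x,p_i)\subseteq\mathcal L_i(x,\theta_i)$ for every $i$, we have $x\in F(\theta)$.
\end{definition}

Let $N(\ell)=\{v\in V: v\cdot\ell\ge v\cdot\ell' \text{ for all }\ell'\in\Delta(A)\}$. This convex cone depends only on the support of $\ell$, and it shrinks as the support grows. It equals $\{0\}$ when $\ell$ has full support.

\begin{lemma}\label{lem:price}
Let $x=(\ell,t)$. Then $\mathcal L_i(x,p_i)\subseteq\mathcal L_i(x,\theta_i)$ if and only if $\theta_i-p_i\in N(\ell)$.
\end{lemma}

\begin{proof}
For $x'=(\ell',t')$ we have
\[
u_i(x,\theta_i)-u_i(x',\theta_i)=\big[u_i(x,p_i)-u_i(x',p_i)\big]+(\theta_i-p_i)\cdot(\ell-\ell').
\]
This gives the ``if'' part. For the converse, given any $\ell'$, choose $t'$ to make the bracket zero.
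\end{proof}

In words, the condition holds when an agent with valuation $\theta_i$ would buy $\ell$ if the numbers $p_i(a)$ were the prices of the alternatives.

\begin{lemma}\label{lem:nec}
If a finite mechanism implements $F$, then $F$ is Maskin monotonic and its graph is compact and semialgebraic.
\end{lemma}

\begin{proof}
The set of pairs $(\theta,\mu)$ with $\mu\in NE(\theta)$ is cut out of $\Theta\times\prod_i\Delta(M_i)$ by finitely many weak polynomial inequalities. The graph of $F$ is its image under a polynomial map. For monotonicity, let $\mu\in NE(p)$. Every deviation of agent $i$ leads into $\mathcal L_i(x(\mu),p_i)$, so $\mu$ remains an equilibrium when these sets grow.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:scf}
Suppose that $n\ge3$ and that $\Theta$ is compact and semialgebraic. An SCF is implementable by a finite mechanism if and only if it is Maskin monotonic, continuous and semialgebraic.
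\end{theorem}

A function with a compact graph is continuous, so necessity follows from Lemma \ref{lem:nec}. Section \ref{sec:mech} builds the mechanism and Section \ref{sec:proof} proves sufficiency. Section \ref{sec:simple} gives a much simpler mechanism for the special goal of efficiency. Section \ref{sec:limits} shows which features of the theorem cannot be improved.

\subsection{The Mechanism}\label{sec:mech}

Assume that $n\ge3$. The construction has two building blocks, a betting game and a price scheme.

\subsubsection{The Betting Game}

Each agent $i$ chooses an \emph{action} $s_i$ from a finite set $S_i$. Agents 1, 2 and 3 also choose finitely many \emph{bits}, with values in $\{0,1\}$. The agent who chooses a bit is its \emph{owner}. Let $w$ be the vector of all bits, $S=\prod_iS_i$ and $\Sigma=\prod_i\Delta(S_i)$.

The \emph{components} of an agent's message are his action and his individual bits. A function of $(s,w)$ is \emph{separable} if it is a sum of terms, each of which depends on at most one component of each agent. The expectation of a separable function depends only on the marginal distributions of the components, even if an agent correlates his own components. Moreover, if an agent's payoff is separable, his strategy is a best response if and only if each component is optimal on its own.

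\begin{lemma}\label{lem:bets}
Let $\Phi:\Sigma\times[0,1]^d\to[0,1]^d$ be continuous and semialgebraic, and let $\varepsilon>0$. Assign the bits $w_1,\dots,w_d$ to owners in $\{1,2,3\}$ in any way. Then there are finitely many further bits, and payments $\beta_i(s,w)$, with the following properties.
\begin{enumerate}
\item[(a)] Each $\beta_i$ is separable and does not depend on $s_i$. Also, $|\beta_i|\le\varepsilon$ and $\sum_i\beta_i=0$.
\item[(b)] For $\sigma\in\Sigma$, let $B(\sigma)$ be the game in which Nature draws $s$ from $\sigma$, the agents choose their bits without seeing $s$, and the payoffs are $\beta$. The vectors $(\E w_1,\dots,\E w_d)$ that occur in Nash equilibria of $B(\sigma)$ are exactly the fixed points of $\Phi(\sigma,\cdot)$.
\item[(c)] In every Nash equilibrium of $B(\sigma)$, we have $\E\beta_i=0$ for every $i$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:bets}. Its basic step resembles matching pennies. To copy the probability with which agent 1 takes some action, let agent 2 choose a bit. Agent 3 bets against agent 2 on whether that bit equals one too often or too rarely. In equilibrium the two probabilities agree and the bet is fair. Agent 1 is not a party to the bet, so his incentives are undisturbed.

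\subsubsection{Price Schemes}

A price scheme describes what the designer could do if she observed mixed strategies and the agents took prices as given.

\begin{definition}
A \emph{price scheme} consists of finite action sets $S_i$, an allocation rule $g_0:S\to\Delta(A)$, a nonempty compact convex semialgebraic set $Z$ of \emph{settings}, and the following continuous semialgebraic maps:
\begin{itemize}
\item an adjustment rule $\Phi:\Sigma\times Z\to Z$;
\item a tariff $T_i(s_i;\cdot,\cdot):\Sigma\times Z\to\R$ for each agent $i$ and action $s_i$;
\item lump sums $t:Z\to\R^n$.
\end{itemize}
A pair $(\sigma,z)$ is a \emph{rest point} at $\theta$ if $\Phi(\sigma,z)=z$ and each $\sigma_i$ is supported on the maximizers of
\[
s_i\mapsto\theta_i\cdot g_0(s_i,\sigma_{-i})-T_i(s_i;\sigma,z).
\]
Its \emph{outcome} is $(g_0(\sigma),t(z))$.
\end{definition}

Tariffs do not appear in the outcome because their expected value will be rebated.

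\begin{proposition}\label{prop:sim}
Let $n\ge3$ and $\bar T,\varepsilon>0$. For every price scheme with $|T_i|\le\bar T$, there is a finite mechanism with message profiles $m=(s,w)$ and allocation rule $g(m)=g_0(s)$ such that the following hold at every $\theta\in V^n$.
\begin{enumerate}
\item[(a)] If $\mu\in NE(\theta)$ has action marginals $\sigma$, then there is a rest point $(\sigma,z)$ with outcome $x(\mu)$. Every rest point arises in this way.
\item[(b)] If $\mu\in NE(\theta)$ and $\mu(m)>0$, then $\|\tau(m)-\tau(\mu)\|\le2n\bar T+\varepsilon$.
\item[(c)] If $\sum_it_i\equiv0$, the mechanism is balanced. If $t\equiv0$, then also $\|\tau(m)\|\le2n\bar T+\varepsilon$ for all $m$.
\end{enumerate}
\end{proposition}

The next two subsections prove the proposition.

\subsubsection{Message Space}

After rescaling, we may assume that $Z\subset[0,1]^{d_0}$. Extend all maps of the scheme to this cube by composing with $\Pi_Z$. This does not change the fixed points of $\Phi(\sigma,\cdot)$. Define the net tariff
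\[
\hat T_i(s_i;\sigma,z)=T_i(s_i;\sigma,z)-\sum_{s_i'}\sigma_i(s_i')T_i(s_i';\sigma,z)\in[-2\bar T,2\bar T].
\]
Choose $\bar t>\max_z\|t(z)\|$ and an integer $J$ with $2n\bar t/J\le\varepsilon/2$. Enlarge the cube by one coordinate for each pair $(i,s_i)$ and one for each pair $(i,l)$ with $l=1,\dots,J$. Define the new coordinates of $\Phi$ by
\begin{align*}
\Phi_{i,s_i}&=\frac12+\frac{\hat T_i(s_i;\sigma,z)}{4\bar T},\\
\Phi_{i,l}&=\Pi_{[0,1]}\Big(J\,\frac{t_i(z)+\bar t}{2\bar t}-l+1\Big).
\end{align*}
A fixed point of the enlarged map consists of a fixed point $z$ of the original map together with these values.

Give each agent a partner: $k(i)=n$ for $i<n$, and $k(n)=1$. Assign the bits $w_{i,s_i}$ and $w_{i,l}$ to an owner in $\{1,2,3\}\setminus\{i,k(i)\}$. Assign the bits for the coordinates of $z$ to agent 1. Now apply Lemma \ref{lem:bets} to the enlarged map, with $\varepsilon/2$ in place of $\varepsilon$. A message of agent $i$ consists of his action and the bits that he owns.

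\subsubsection{Allocation and Transfer Rules}

The allocation rule is $g(s,w)=g_0(s)$. The transfer rule is the sum of three kinds of payments.
\begin{enumerate}
\item Agent $i$ receives $\beta_i(s,w)$.
\item If agent $i$ chooses $s_i$, he pays $2\bar T(2w_{i,s_i}-1)$ to his partner $k(i)$.
\item Agent $i$ receives $-\bar t+\frac{2\bar t}{J}\sum_lw_{i,l}$ from the designer. If $\sum_it_i\equiv0$, this payment is made only to agents $i<n$, and it is made by agent $n$. If $t\equiv0$, it is omitted.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:sim}]
All payoffs are separable. The owner of a bit that appears in a payment of the second or third kind is not a party to that payment. So an agent's bits affect his own payoff only through $\beta_i$. His action affects his own payoff only through $g_0$ and his own payment of the second kind.

It follows that a profile $\mu$ with action marginals $\sigma$ is an equilibrium if and only if two conditions hold. Its bits form an equilibrium of $B(\sigma)$, and each $\sigma_i$ is supported on the maximizers of
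\[
\theta_i\cdot g_0(s_i,\sigma_{-i})-2\bar T(2\E w_{i,s_i}-1).
\]
By Lemma \ref{lem:bets}(b), an equilibrium of $B(\sigma)$ determines a fixed point $z$ of $\Phi(\sigma,\cdot)$, and every fixed point occurs. For this $z$, the subtracted term equals $\hat T_i(s_i;\sigma,z)$. The second condition therefore says that $(\sigma,z)$ is a rest point.

Payments of the first kind have mean zero by Lemma \ref{lem:bets}(c). Those of the second kind have mean $\sum_{s_i}\sigma_i(s_i)\hat T_i(s_i;\sigma,z)=0$. Those of the third kind give each agent $i$ a mean of $t_i(z)$. This proves (a).

Each agent is a party to at most $n$ payments of the second kind, each of size $2\bar T$. For each $i$, at most one of the numbers $\Phi_{i,l}$ lies strictly between 0 and 1. Hence in equilibrium each payment of the third kind is within $2\bar t/J$ of its mean. This proves (b). Part (c) is clear from the construction.
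\end{proof}

\subsection{Proof of Theorem \ref{thm:scf}}\label{sec:proof}

Let $f$ be Maskin monotonic, continuous and semialgebraic. By Proposition \ref{prop:sim}, it suffices to find a price scheme that has a rest point at each $\theta\in\Theta$, and whose rest points at $\theta$ all have outcome $f(\theta)$.

Let $\mathcal P=\{p\in V^n:\|p\|\le R\}$. Extend $f$ to a continuous semialgebraic map $(\tilde\ell,t^*):\mathcal P\to X$. Let $\bar\ell$ be the uniform lottery on $A$, and define
\begin{equation}\label{eq:supply}
e(p)=\min\{1,\dist(p,\Theta)\},\qquad \ell^*(p)=(1-e(p))\,\tilde\ell(p)+e(p)\,\bar\ell .
\end{equation}
For a price vector $p_i$, a demanded lottery $\sigma_i$ and a supplied lottery $q$, define $\Psi(p_i,\sigma_i,q)\in V$ by
\[
\Psi(p_i,\sigma_i,q)(a)=\Pi_{[-R,R]}\big(p_i(a)+\sigma_i(a)-q(a)\big)\qquad(a\ne a_0).
\]

In the scheme, each agent names an alternative, and a randomly chosen agent gets his way. That is, $S_i=A$ and $g_0(s)=\frac1n\sum_is_i$. The set of settings is $\mathcal P$. The tariff for naming $a$ is $p_i(a)/n$, and the lump sums are $t^*(p)$. The adjustment rule replaces each $p_i$ by $\Psi(p_i,\sigma_i,\ell^*(p))$. Agent $i$'s optimality condition is then $\theta_i-p_i\in N(\sigma_i)$.

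Fix $\theta\in\Theta$. Setting $p=\theta$ and $\sigma_i=\ell^*(\theta)$ for all $i$ gives a rest point. Now let $(\sigma,p)$ be any rest point. We proceed in three steps.

\subsubsection*{Step 1: Market Clearing}

\begin{claim}\label{cl:clear}
Suppose that $\|\theta_i\|<R$, $p_i=\Psi(p_i,\sigma_i,q)$ and $\theta_i-p_i\in N(\sigma_i)$. Then $\sigma_i=q$.
\end{claim}

\begin{proof}
For $a\ne a_0$, we have $p_i(a)=R$ if $\sigma_i(a)>q(a)$, and $p_i(a)=-R$ if $\sigma_i(a)<q(a)$. Hence
\[
0\le(\theta_i-p_i)\cdot(\sigma_i-q)\le(\|\theta_i\|-R)\sum_{a\ne a_0}|\sigma_i(a)-q(a)| .
\]
So the two lotteries agree at every $a\ne a_0$, and therefore also at $a_0$.
\end{proof}

Thus the outcome is $(\ell^*(p),t^*(p))$, and
\begin{equation}\label{eq:demand}
\theta_i-p_i\in N(\ell^*(p))\quad\text{for every }i.
\end{equation}

\subsubsection*{Step 2: The Prices Form a State}

\begin{claim}
$p\in\Theta$.
\end{claim}

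\begin{proof}
Otherwise $e(p)>0$, so $\ell^*(p)$ has full support. Then \eqref{eq:demand} gives $p=\theta\in\Theta$, a contradiction.
\end{proof}

\subsubsection*{Step 3: The Outcome Is Correct}

By Step 2, $e(p)=0$ and the outcome is $f(p)$. By \eqref{eq:demand}, Lemma \ref{lem:price} and Maskin monotonicity, $f(p)=f(\theta)$. This completes the proof of Theorem \ref{thm:scf}.

\subsection{Efficiency with Two Reports}\label{sec:simple}

The general mechanism is large. If the designer cares only about choosing a surplus-maximizing alternative, and not about the transfers, a small one suffices. It is a finite relative of the cyclic mechanisms of Hurwicz (1979) and Walker (1981).

Each agent $i$ names two alternatives, a proposal $s_i$ and a guess $b_i$. One of the $n$ proposals is carried out, chosen uniformly at random. Indices are taken modulo $n$. Agent $i$ collects a stake $C$ from agent $i+1$ if $s_{i+1}=b_i$, and he pays $C$ to agent $i+2$ if $s_{i+2}=b_i$.

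\begin{proposition}\label{prop:two}
Let $n\ge3$ and $C>2R|A|$. At every state with $\|\theta\|\le R$, every Nash equilibrium of this balanced mechanism chooses a maximizer of $\sum_i\theta_i(a)$ with probability one. So does every coarse correlated equilibrium.
\end{proposition}

The proof is in Appendix \ref{app:two}. For a yes-or-no decision, four messages per agent give exact efficiency. For allocating $k$ objects, about $2k\log_2n$ bits per agent do so, although the stake is then exponential in $k$. The size of the stake, and the exactness of the equilibria, separate this from the lower bounds of Roughgarden (2014) for approximate equilibria.

\subsection{Two Agents, Pure Strategies and On-Path Transfers}\label{sec:limits}

The \emph{utilitarian correspondence} is $F^U(\theta)=\{(\ell,0):\sum_i\theta_i\in N(\ell)\}$.

\begin{example}\label{ex:project}
A project is either built or not, and $\theta_i\in[-1,1]$ is agent $i$'s value for it. Let $\Theta=[-1,1]^n$. Let $f^\circ$ build the project with probability $\Pi_{[0,1]}(1+\sum_i\theta_i)$ and make no transfers. By Lemma \ref{lem:price}, $f^\circ$ is Maskin monotonic. It is also continuous and semialgebraic.
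\end{example}

With three or more agents, $f^\circ$ is implementable by Theorem \ref{thm:scf}, and $F^U$ is implementable by Corollary \ref{cor:app} below.

\begin{proposition}\label{prop:limits}
In Example \ref{ex:project}, let $n\ge2$, and suppose that a finite mechanism implements $f^\circ$ or $F^U$. Then
\begin{enumerate}
\item[(a)] $n\ge3$;
\item[(b)] at some state there is no pure-strategy equilibrium;
\item[(c)] at some state, some equilibrium makes a nonzero transfer with positive probability.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:limits}. Part (a) marks a difference from finite state spaces, on which CKSX need only two agents.

\section{Extensions}\label{sec:ext}

\subsection{Social Choice Correspondences}

Equilibria are fixed points of a map that varies continuously with the state. For correspondences, this is a restriction in its own right.

\begin{definition}
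An SCC $F$ has a \emph{fixed-point selection} if there are a nonempty compact convex set $K$ in a Euclidean space and continuous maps $\phi:\Theta\times K\to K$ and $\chi:\Theta\times K\to X$ such that $\phi(\theta,\zeta)=\zeta$ implies $\chi(\theta,\zeta)\in F(\theta)$.
\end{definition}

Parametrized fixed-point problems of this kind go back to Browder (1960) and Dold (1974). When $K$ is a point, the definition reduces to a continuous selection. The condition is purely topological. It does not mention incentives, the maps need not be semialgebraic, and they need not reach all of $F(\theta)$.

\begin{theorem}\label{thm:scc}
Suppose that $n\ge3$ and that $\Theta$ is compact and semialgebraic. An SCC is implementable by a finite mechanism if and only if
\begin{enumerate}
\item[(i)] it is Maskin monotonic,
\item[(ii)] its graph is compact and semialgebraic, and
\item[(iii)] it has a fixed-point selection.
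\end{enumerate}
If its values are contractible, and in particular if they are convex, then (ii) implies (iii).
\end{theorem}

Every finite mechanism implements its own equilibrium outcome correspondence on any cube. The theorem therefore describes all the ways in which the equilibrium outcomes of a finite mechanism can depend on bounded valuations.

The proof is in Appendix \ref{app:scc}. The new difficulty is to pass from continuous maps to semialgebraic ones without losing exactness. Polynomial approximation yields points that are only near the graph of $F$, and retracting them onto the graph changes the state. We add a displacement of the state as a further unknown, and we solve for the displacement that undoes this change.

Condition (iii) cannot be dropped, even for a continuous correspondence.

\begin{example}
Let $|A|=3$, and let $\Theta$ be a circle, identified with the unit complex numbers. Let $\iota$ embed the unit disc affinely among the full-support lotteries. Define $F(\theta)=\{(\iota(c),0):c^2=\theta\}$. Condition (ii) holds, and (i) holds because the lotteries have full support.

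Suppose that $(K,\phi,\chi)$ is a fixed-point selection. For $\alpha\in[0,2\pi]$, the fixed points of $\phi(\exp(\mathrm i\alpha),\cdot)$ split into two compact sets $K^\pm(\alpha)$, on which $\chi$ selects $\iota(\pm\exp(\mathrm i\alpha/2))$. By homotopy invariance, the fixed-point index of $K^+(\alpha)$ does not depend on $\alpha$ (see McLennan, 2018). Since $K^+(2\pi)=K^-(0)$, the sets $K^+(0)$ and $K^-(0)$ have the same integer index. But the two indices sum to one. So $F$ is not implementable.
\end{example}

The theorem applies to the classical price equilibria. Fix a cost function $c\in V$. Let $\Lambda\subset(\R^A)^n$ be a compact convex polytope of price systems such that, for each $\lambda\in\Lambda$, the number $\sum_i\lambda_i(a)-c(a)$ does not depend on $a$. The associated \emph{price correspondence} is
\[
F^\Lambda(\theta)=\big\{(\ell,(-\lambda_i\cdot\ell)_i):\ \lambda\in\Lambda,\ \ \ell\text{ maximizes }\theta_i-\lambda_i\text{ on }\Delta(A)\text{ for every }i\big\}.
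\]

\begin{corollary}\label{cor:app}
Suppose that $n\ge3$ and that $\Theta$ is compact and semialgebraic. The utilitarian correspondence is implementable by a finite mechanism, and so is every price correspondence with nonempty values.
\end{corollary}

Personal prices $\lambda_i\in V$ that sum to $c$ give the Lindahl correspondence. If $A$ is the set of assignments of $n$ rooms and each agent cares only about his own room, then room prices that sum to the rent give envy-free rent division. Appendix \ref{app:cor} proves the corollary and checks that it covers both cases.

\subsection{Small and Balanced Transfers}

The tariffs of Section \ref{sec:proof} are of the same order as the valuations, and the realized outcome may be far from its mean. Both can be avoided.

\begin{theorem}\label{thm:small}
Suppose that $n\ge3$, that $\Theta$ is compact and semialgebraic, and that $F$ is implementable by a finite mechanism. For every $\varepsilon>0$, $F$ is implemented by a finite mechanism with the following properties.
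\begin{enumerate}
\item[(a)] $\|x(m)-x(\mu)\|\le\varepsilon$ whenever $\theta\in\Theta$, $\mu\in NE(\theta)$ and $\mu(m)>0$.
\item[(b)] If the transfers prescribed by $F$ always sum to zero, the mechanism is balanced.
\item[(c)] If $F$ prescribes no transfers, then $|\tau_i(m)|\le\varepsilon$ for every $i$ and every $m\in M$.
\end{enumerate}
\end{theorem}

By (a), the implementation is exact in expectation and also approximate at every message profile that is played. By (c), large fines add nothing to what finite mechanisms can do for rules without transfers.

The proof, in Appendix \ref{app:small}, cuts the desired lottery into many slices, of which at most $|A|-1$ are random. Each slice is decided by a majority vote. A unanimous vote has no pivotal voter, so it costs almost nothing to enforce. A small enforcement budget is spent on the votes in order, and enough of it is always left to discipline the first vote that goes wrong.

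\subsection{State Spaces That Are Not Closed}\label{sec:open}

Deterministic rules are often defined only away from ties, so that their domain is not closed. Say that $F$ is \emph{monotonic in the limit} if the following holds. Whenever $(p,x)$ lies in the closure of the graph of $F$, $\theta\in\Theta$, and $\mathcal L_i(x,p_i)\subseteq\mathcal L_i(x,\theta_i)$ for every $i$, we have $x\in F(\theta)$.

\begin{theorem}\label{thm:open}
Suppose that $n\ge3$ and that $\Theta$ is nonempty, bounded and semialgebraic. A convex-valued SCC, and in particular an SCF, is implementable by a finite mechanism if and only if it is monotonic in the limit and its graph is bounded and semialgebraic.
\end{theorem}

The proof is in Appendix \ref{app:open}.

\section{Concluding Remarks}\label{sec:con}

Mixed strategies have usually entered implementation theory as a source of unwanted equilibria. Here they are what allows a finite mechanism to respond exactly to a continuum of states. With lotteries, transfers and at least three agents, Maskin monotonicity remains the only condition that concerns incentives. The other conditions are algebraic and topological.

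The general construction is an existence result. It uses many messages, and it relies on complete information, risk neutrality and exact mixing. We have not bounded its size, and we give no general test for a fixed-point selection. Proposition \ref{prop:two} suggests asking which other goals can be reached with few messages, or in all correlated equilibria. The characterization for two agents, which must be different by Proposition \ref{prop:limits}, is also left open.

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bets}}\label{app:bets}

\subsubsection*{Step 1: A Polynomial System}

We first find $D\ge d$ and polynomials $P_1,\dots,P_D$ in $(\sigma,y)$ with the following property. For every $\sigma\in\Sigma$, the fixed points of $\Phi(\sigma,\cdot)$ are exactly the vectors $z=(y_1,\dots,y_d)$ obtained from the solutions $y\in[0,1]^D$ of
\begin{equation}\label{eq:sign}
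P_r(\sigma,y)>0\Rightarrow y_r=1,\qquad P_r(\sigma,y)<0\Rightarrow y_r=0\qquad(r=1,\dots,D).
\end{equation}

Fix $r\le d$. The set of $(\sigma,z)\in\Sigma\times[0,1]^d$ with $\Phi_r(\sigma,z)\le z_r$ is compact and semialgebraic. By (S2), its complement in the ambient Euclidean space is a finite union $\bigcup_b\bigcap_c\{Q_{bc}>0\}$. Rescale the polynomials so that $|Q_{bc}|\le1$ on $\Sigma\times[0,1]^d$. For each of them, add a coordinate $y_{bc}$ whose polynomial is $Q_{bc}(\sigma,z)-y_{bc}$. Condition \eqref{eq:sign} holds for this coordinate if and only if $y_{bc}=\max\{0,Q_{bc}(\sigma,z)\}$.

At these values, $P_r^+=\sum_b\prod_cy_{bc}$ is positive if $\Phi_r>z_r$ and zero otherwise. In the same way, with further coordinates, construct $P_r^-$, which is positive if $\Phi_r<z_r$ and zero otherwise. Then $P_r=P_r^+-P_r^-$ has the sign of $\Phi_r-z_r$. Since $0\le\Phi_r\le1$, condition \eqref{eq:sign} holds for $r$ if and only if $\Phi_r=z_r$.

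\subsubsection*{Step 2: The Bets}

Call $w_1,\dots,w_D$ the \emph{control bits}, and let agent 1 own those with $r>d$. A \emph{primary variable} is either a control bit or the indicator of one action of some agent $i$. Such an indicator is owned by $i$.

We build a finite sequence of \emph{gates} $v=1,2,\dots$. Gate $v$ has a \emph{holder} and an \emph{auditor}, who are distinct agents in $\{1,2,3\}$. It introduces a \emph{record bit} $\xi_v$, owned by the holder, and an \emph{audit bit} $\alpha_v$, owned by the auditor. It has a \emph{target} $\eta_v$ of one of three forms:
\begin{enumerate}
\item[(i)] a primary variable owned by neither the holder nor the auditor;
\item[(ii)] an earlier record bit not owned by the auditor;
\item[(iii)] a product of two earlier record bits whose owners differ from each other and from the auditor.
\end{enumerate}
At gate $v$, the holder pays the auditor
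\begin{equation}\label{eq:gate}
2^{-v}(2\alpha_v-1)(\xi_v-\eta_v).
\end{equation}

Label each primary variable by the corresponding indeterminate, $y_r$ or $\sigma_i(s_i)$. Label each record bit by the product of the labels in its target. Gates of form (i) give a record bit for every indeterminate. Gates of form (ii) copy a record bit to either of the other two agents, with the third as auditor. Gates of form (iii) multiply labels. So finitely many gates give each of the agents 1, 2 and 3 a record bit for every nonconstant monomial that occurs in some $P_r$ or $y_rP_r$. Fix one such bit for each agent and monomial.

For $Q=P_r$ or $Q=y_rP_r$, let $[Q]_j$ be obtained from $Q$ by replacing each nonconstant monomial with agent $j$'s record bit for it. This is an affine function of $j$'s bits. For each $r\le D$, let $i$ be the owner of $w_r$, and fix $j$ and $k$ with $\{i,j,k\}=\{1,2,3\}$. Agent $k$ pays agent $i$
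\begin{equation}\label{eq:control}
w_r[P_r]_j-[y_rP_r]_j .
\end{equation}

Let $\beta_i$ be agent $i$'s net receipts from all the payments \eqref{eq:gate} and \eqref{eq:control}. Multiply all $\beta_i$ by one small positive constant so that $|\beta_i|\le\varepsilon$. The constant does not affect the equilibria of $B(\sigma)$, and we ignore it below. Every payment is between two agents, and the factors of every product have distinct owners. The action $s_i$ appears only in gates of form (i) to which $i$ is not a party. This proves (a).

\subsubsection*{Step 3: Equilibria}

Consider any strategy profile in $B(\sigma)$ at which all record bits and audit bits are chosen optimally. We claim that $\E\xi_v=\E\eta_v$ for every $v$.

Suppose that $\E\xi_v>\E\eta_v$. The bit $\alpha_v$ appears only at gate $v$, and the auditor owns no variable in $\xi_v-\eta_v$. So he chooses $\alpha_v=1$ with probability one. By changing $\xi_v$ from 1 to 0, the holder then saves $2^{-v}$ at gate $v$. The change moves the payment at a later gate $v'$ by at most $2^{-v'}$, and these finitely many amounts sum to less than $2^{-v}$. The holder is not a party to any payment \eqref{eq:control} in which $\xi_v$ appears. Hence he chooses $\xi_v=0$ with probability one, which contradicts $\E\xi_v>\E\eta_v\ge0$. Similarly, if $\E\xi_v<\E\eta_v$, then $\alpha_v=0$ and $\xi_v=1$ with probability one, which contradicts $\E\eta_v\le1$. The claim follows.

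Let $y_r=\E w_r$. Different agents randomize independently. By induction on $v$, the mean of every record bit is therefore its label evaluated at $(\sigma,y)$. In particular, $\E[Q]_j=Q(\sigma,y)$.

A control bit $w_r$ affects its owner's payoff only through \eqref{eq:control}, because he is not a party to any gate that reads it. His gain from choosing 1 rather than 0 is thus $P_r(\sigma,y)$. So the control bits are optimal if and only if $y$ satisfies \eqref{eq:sign}. By Step 1, every equilibrium yields a fixed point of $\Phi(\sigma,\cdot)$.

Conversely, extend a given fixed point to a solution $y$ of \eqref{eq:sign}. Let the control bits be drawn independently with means $y_r$, and take a Nash equilibrium of the finite game in the remaining bits. The preceding argument applies to this profile and shows that the control bits are optimal too. By separability, the profile is an equilibrium of $B(\sigma)$. This proves (b).

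Finally, in equilibrium \eqref{eq:gate} has mean $2^{-v}\,\E(2\alpha_v-1)\,\E(\xi_v-\eta_v)=0$, and \eqref{eq:control} has mean $y_rP_r-y_rP_r=0$. This proves (c). \qed

\subsection{Proof of Proposition \ref{prop:two}}\label{app:two}

Fix a coarse correlated equilibrium, that is, a distribution on $M$ against which no agent gains by committing to a fixed message. Nash equilibria are a special case. Let $q_i$ and $\lambda_i$ be the distributions of $s_i$ and $b_i$. Let $W=\sum_i\theta_i$, and let $a^*$ maximize $W$. Put
\[
d_i=\max_{b\in A}\big(q_{i+1}(b)-q_{i+2}(b)\big)\ge0,\qquad d=\sum_id_i .
\]

Agent $i$ could propose $a^*$ and guess an alternative that attains $d_i$. Since $n\ge3$, his expected transfer would then be $C\big(d_i+\lambda_{i-2}(a^*)-\lambda_{i-1}(a^*)\big)$. These amounts sum to $Cd$, while the equilibrium transfers sum to zero. Adding the $n$ equilibrium inequalities gives
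\[
\frac1n\sum_i\theta_i\cdot q_i\ \ge\ \frac1nW(a^*)+Cd .
\]

Now $\|q_{i+1}-q_{i+2}\|_1\le2|A|d_i$, so $\|q_i-q_1\|_1\le2|A|d$ for every $i$. The left side is therefore at most $\frac1nW\cdot q_1+2R|A|d$. Hence
\[
\frac1n\big(W(a^*)-W\cdot q_1\big)+(C-2R|A|)\,d\le0 .
\]
Both terms are nonnegative, so both vanish. All the $q_i$ thus equal one lottery that maximizes $W$. \qed

\subsection{Proof of Proposition \ref{prop:limits}}\label{app:limits}

Under either rule, the project is built for sure when $\sum_i\theta_i>0$, and it is not built for sure when $\sum_i\theta_i<0$. For a large integer $J$, consider the states
\[
\theta^k=\Big(\frac{2k+1}{2J+1},\ \frac{-2k}{2J+1},\ 0,\dots,0\Big),\qquad k=1,\dots,J.
\]
Each has a positive sum. For $k<k'$, the crossed state $(\theta_1^k,\theta_2^{k'},0,\dots,0)$ has a negative sum.

(a) Let $n=2$. If $J$ exceeds the number of pairs of supports, there are $k<k'$ and equilibria $\mu\in NE(\theta^k)$ and $\mu'\in NE(\theta^{k'})$ with the same supports. Every message in agent 1's support is optimal for $\theta_1^k$ against $\mu_2$. Every message in agent 2's support is optimal for $\theta_2^{k'}$ against $\mu_1'$. So $(\mu_1',\mu_2)$ is an equilibrium at the crossed state. It has the same support as $\mu$, so it builds the project for sure. This is a contradiction.

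(b) Suppose that every state has a pure equilibrium, and let $J>|M|$. Then two states $\theta^k$ and $\theta^{k'}$ share one. It is also an equilibrium at the crossed state, which gives the same contradiction.

(c) Suppose that transfers vanish on the support of every equilibrium. Regard $g$ as the probability of building. Let $\mu$ be an equilibrium at a state with $\theta_i\ne0$ for all $i$. By indifference, $g(m_i,\mu_{-i})$ is constant over $m_i\in\supp\mu_i$ for each $i$. So either $\mu$ is pure, or it is a critical point of the polynomial $g$ on the manifold of profiles with the same supports. By Sard's theorem, the values $g(\mu)$ obtained in this way form a null set. But under either rule, every probability in $(0,1)$ is prescribed at some such state. \qed

\subsection{Proof of Theorem \ref{thm:scc}}\label{app:scc}

Conditions (i) and (ii) are necessary by Lemma \ref{lem:nec}. For (iii), let $K=\prod_i\Delta(M_i)$, let $\phi(\theta,\cdot)$ be the map of Nash (1951) whose fixed points are the equilibria at $\theta$, and let $\chi(\theta,\mu)=x(\mu)$.

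The next lemma proves the last sentence of the theorem and is the main step toward sufficiency. It uses the following approximation theorem (Mas-Colell, 1974; McLennan, 1991). If a correspondence from a finite polyhedron into a Euclidean space has a compact graph and nonempty contractible values, then every neighborhood of its graph contains the graph of a continuous function. The theorem applies on compact semialgebraic domains, since these can be triangulated.

\begin{lemma}\label{lem:rep}
Let $F$ have a compact semialgebraic graph, and let $Y$ be the convex hull of its range. Suppose that $F$ has a fixed-point selection or contractible values. Then there are a compact convex semialgebraic set $K$ and a continuous semialgebraic map $(\phi,\chi):\Theta\times K\to K\times Y$ such that
\[
F(\theta)=\{\chi(\theta,\zeta):\phi(\theta,\zeta)=\zeta\}\quad\text{for every }\theta\in\Theta .
\]
\end{lemma}

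\begin{proof}
By (S3), take a retraction $\rho:\Theta^\delta\to\Theta$, where $\Theta^\delta\subset V^n$. The set
\[
G=\{(p,x):p\in\Theta^\delta,\ x\in F(\rho(p))\}
\]
is compact and semialgebraic in $V^n\times(\R^A\times\R^n)$. By (S3) again, take a retraction $r=(r_1,r_2):G^\gamma\to G$. After reducing $\gamma$, we have
\begin{equation}\label{eq:move}
\|r_1(p,x)-p\|\le\delta\quad\text{on }G^\gamma .
\end{equation}
Extend $r$ to a continuous semialgebraic map on the whole space.

\emph{Step 1: Approximation.} We find a compact convex semialgebraic set $K_0$ and continuous semialgebraic maps $\phi_0$ and $\chi_0$ on $\Theta^\delta\times K_0$, with $\phi_0$ valued in $K_0$, such that
\begin{equation}\label{eq:near}
\phi_0(p,\zeta_0)=\zeta_0\ \Rightarrow\ (p,\chi_0(p,\zeta_0))\in G^\gamma .
\end{equation}
If $F$ has contractible values, so does $F\circ\rho$. Take a continuous function with graph in $G^{\gamma/2}$, let $\chi_0$ be a polynomial map within $\gamma/2$ of it, and let $K_0$ be a point.

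Suppose instead that $F$ has a fixed-point selection $(K_0,\phi',\chi')$. By composing with a projection, we may assume that $K_0$ is a cube. Approximate $\phi'(\rho(p),\zeta_0)$ and $\chi'(\rho(p),\zeta_0)$ uniformly by polynomial maps, and compose the first approximation with $\Pi_{K_0}$. Suppose that \eqref{eq:near} failed along a sequence of ever better approximations. A limit point $(p,\zeta_0)$ of the offending pairs would satisfy $\phi'(\rho(p),\zeta_0)=\zeta_0$, while $(p,\chi'(\rho(p),\zeta_0))$ would be at distance at least $\gamma$ from $G$. This is impossible, so \eqref{eq:near} holds for a good enough approximation.

\emph{Step 2: Correction.} Let $\Omega=\{\omega\in V^n:\|\omega\|\le\delta\}$ and $K_1=K_0\times\Omega$. For $\theta\in\Theta$ and $(\zeta_0,\omega)\in K_1$, write $p=\theta+\omega\in\Theta^\delta$ and $x=\chi_0(p,\zeta_0)$. Define
\[
\phi_1(\theta,\zeta_0,\omega)=\big(\phi_0(p,\zeta_0),\ \Pi_\Omega(p-r_1(p,x))\big),\qquad
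\chi_1(\theta,\zeta_0,\omega)=r_2(p,x).
\]
At a fixed point of $\phi_1(\theta,\cdot)$, we have $(p,x)\in G^\gamma$ by \eqref{eq:near}. By \eqref{eq:move}, the projection $\Pi_\Omega$ has no effect. So $\omega=p-r_1(p,x)$, which means that $r_1(p,x)=\theta$. Hence $(\theta,\chi_1)=r(p,x)\in G$, and $\chi_1\in F(\rho(\theta))=F(\theta)$.

\emph{Step 3: Reaching every outcome.} Let $K=K_1\times Y\times[0,1]$, with generic element $(\zeta_1,x,b)$. Define
\begin{align*}
\phi(\theta,\zeta_1,x,b)&=\Big(\phi_1(\theta,\zeta_1),\ x,\ \max\big\{0,\,b^2-\dist((\theta,x),\graph F)\big\}\Big),\\
\chi(\theta,\zeta_1,x,b)&=\Pi_Y\big(bx+(1-b)\chi_1(\theta,\zeta_1)\big).
\end{align*}
The last coordinate is fixed if and only if either $b=0$, or $b=1$ and $x\in F(\theta)$. With Step 2, this shows that $\chi\in F(\theta)$ at every fixed point. Conversely, $\phi_1(\theta,\cdot)$ has a fixed point $\zeta_1$ by Brouwer's theorem. For each $x\in F(\theta)$, the point $(\zeta_1,x,1)$ is then fixed and yields $x$.
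\end{proof}

Define the \emph{monotonic hull} of $F$ by
\[
F^\uparrow(\theta)=\bigcup_{p\in\Theta}\{(\ell,t)\in F(p):\theta_i-p_i\in N(\ell)\text{ for every }i\}.
\]
It contains $F(\theta)$. By Lemma \ref{lem:price}, it equals $F(\theta)$ when $F$ is Maskin monotonic. The following lemma therefore completes the proof of Theorem \ref{thm:scc}.

\begin{lemma}\label{lem:hull}
If $n\ge3$ and $F$ satisfies the hypotheses of Lemma \ref{lem:rep}, then $F^\uparrow$ is implementable by a finite mechanism.
\end{lemma}

\begin{proof}
Extend $(\phi,\chi)$ to a continuous semialgebraic map $\mathcal P\times K\to K\times Y$, and write $\chi=(\tilde\ell,t^*)$. As in \eqref{eq:supply}, let $\ell^*(p,\zeta)=(1-e(p))\tilde\ell(p,\zeta)+e(p)\bar\ell$. We claim that for every $\theta\in\Theta$,
\begin{equation}\label{eq:hull}
F^\uparrow(\theta)=\big\{(\ell^*,t^*)(p,\zeta):\ \phi(p,\zeta)=\zeta,\ \ \theta_i-p_i\in N(\ell^*(p,\zeta))\text{ for every }i\big\}.
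\end{equation}
Indeed, a pair $(p,\zeta)$ on the right must have $p\in\Theta$, since otherwise $\ell^*$ has full support and $p=\theta$. For $p\in\Theta$ we have $(\ell^*,t^*)=\chi$, and Lemma \ref{lem:rep} gives \eqref{eq:hull}.

Now use the price scheme of Section \ref{sec:proof} with settings $(p,\zeta)\in\mathcal P\times K$ and lump sums $t^*(p,\zeta)$. The adjustment rule replaces $p_i$ by $\Psi(p_i,\sigma_i,\ell^*(p,\zeta))$ and $\zeta$ by $\phi(p,\zeta)$. By Claim \ref{cl:clear}, $(\sigma,p,\zeta)$ is a rest point at $\theta$ if and only if $\sigma_i=\ell^*(p,\zeta)$ for every $i$ and $(p,\zeta)$ satisfies the conditions in \eqref{eq:hull}. Apply Proposition \ref{prop:sim}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:app}}\label{app:cor}

The graphs of $F^U$ and $F^\Lambda$ are compact and semialgebraic. A lottery that maximizes several linear functions also maximizes their sum, so both correspondences are Maskin monotonic by Lemma \ref{lem:price}. The values of $F^U$ are convex. By Theorem \ref{thm:scc}, it remains to show that $F^\Lambda(\theta)$ is convex.

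Let $O$ be the set of lotteries that maximize $\sum_i\theta_i-c$. For any $\lambda\in\Lambda$, it is also the set of maximizers of $\sum_i(\theta_i-\lambda_i)$. So if the functions $\theta_i-\lambda_i$ have a common maximizer, their common maximizers are exactly the elements of $O$. Fix $\ell_0\in O$. The admissible pairs $(\ell,\lambda)$ then form the product of $O$ with the convex set of $\lambda\in\Lambda$ for which $\ell_0$ is a common maximizer. On this product,
\[
-\lambda_i\cdot\ell=(\theta_i-\lambda_i)\cdot\ell_0-\theta_i\cdot\ell,
\]
which is affine in $(\ell,\lambda)$. So $F^\Lambda(\theta)$ is convex. \qed

\medskip
In the Lindahl case, $\lambda_i=\theta_i-\frac1n(\sum_j\theta_j-c)$ is an equilibrium price system. In any equilibrium, the utilities $U_i=\max_a(\theta_i(a)-\lambda_i(a))$ are nonnegative and sum to the maximal surplus. Since $\lambda_i(a)\ge\theta_i(a)-U_i$ and $\sum_i\lambda_i=c$, equilibrium prices are uniformly bounded on $\Theta$. So restricting $\Lambda$ to a large cube changes nothing. In rent division, equilibrium prices exist by linear programming duality for the assignment problem. They are bounded because their sum is fixed and their differences are bounded by differences in valuations.

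\subsection{Proof of Theorem \ref{thm:small}}\label{app:small}

By Theorem \ref{thm:scc}, $F$ satisfies the hypotheses of Lemma \ref{lem:rep}, and $F=F^\uparrow$. Take $K$, $\phi$, $\ell^*$ and $t^*$ from the proof of Lemma \ref{lem:hull}. The values of $t^*$ are convex combinations of transfer vectors prescribed by $F$. So they sum to zero in case (b) and vanish in case (c). We construct a new price scheme with the outcomes \eqref{eq:hull}. Let $H$ be a large integer.

\subsubsection*{The Scheme}

Every agent names an alternative $s_i^0$. Agents 1, 2 and 3 also cast votes $s_i^h\in A$ in rounds $h=1,\dots,H$. An action is the whole list, and $\sigma_i^h$ denotes the marginal distribution of $s_i^h$. Let $\maj$ select the alternative with at least two of the three votes, and agent 1's vote if there is none. The allocation rule is
\[
g_0(s)=\frac1{H+1}\Big[\frac1n\sum_is_i^0+\sum_{h=1}^H\maj(s_1^h,s_2^h,s_3^h)\Big].
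\]

Fix an order on $A$. Given a lottery $q$, divide $[0,1]$ into consecutive intervals of lengths $q(a)$. Let $q^h(a)$ be $H$ times the length of the part of $a$'s interval that lies in $[(h-1)/H,\,h/H]$. The lottery $q^h$ is continuous and piecewise linear in $q$, and its support lies in that of $q$. There are $|A|-1$ dividing points, so at most $|A|-1$ of the lotteries $q^h$ are nondegenerate. Let
\[
L(q)=\frac1{H+1}\Big[q+\sum_{h=1}^H\maj(q^h,q^h,q^h)\Big],
\]
where $\maj$ is extended to independent random votes. Then $L(q)$ has the same support as $q$.

Let $\nu_h(\sigma)=1-\sum_a\sigma_1^h(a)\sigma_2^h(a)\sigma_3^h(a)$ be the probability that round $h$ is not unanimous. Define enforcement weights $\kappa_h(\sigma)\ge0$ by
\begin{equation}\label{eq:budget}
\sum_{h'=1}^{h}\kappa_{h'}=\min\Big\{|A|+1,\ \sum_{h'=1}^{h}\Big(\nu_{h'}+\frac1H\Big)\Big\}\qquad(h=1,\dots,H).
\end{equation}

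A setting is $(p,\zeta,q,\pi)$. Here $(p,\zeta)\in\mathcal P\times K$, $q\in\Delta(A)$, and $\pi_i^h\in[-1,1]^A$ for each voter $i$ and round $h$. The adjustment rule is
\begin{align*}
p_i&\mapsto\Psi(p_i,\sigma_i^0,q), & \zeta&\mapsto\phi(p,\zeta),\\
q&\mapsto\Pi_{\Delta(A)}\big(q+\ell^*(p,\zeta)-L(q)\big), & \pi_i^h&\mapsto\Pi_{[-1,1]^A}\big(\pi_i^h+\sigma_i^h-q^h\big).
\end{align*}
The lump sums are $t^*(p,\zeta)$. The tariffs are
\[
T_i(s_i)=\frac1{H+1}\Big[\frac1np_i(s_i^0)+R\sum_{h=1}^H\kappa_h(\sigma)\,\pi_i^h(s_i^h)\Big],
\]
with the sum omitted for $i>3$. By \eqref{eq:budget}, they are bounded by $\bar T=R(|A|+2)/(H+1)$. An agent's objective in the definition of a rest point is a sum over rounds, so he optimizes each round separately. In round 0, his optimality condition is $\theta_i-p_i\in N(\sigma_i^0)$.

\subsubsection*{Rest Points}

\begin{claim}\label{cl:invert}
For lotteries $q$ and $\ell$, we have $q=\Pi_{\Delta(A)}(q+\ell-L(q))$ if and only if $L(q)=\ell$. For every $\ell$ there is such a $q$.
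\end{claim}

\begin{proof}
The first equation says that $q$ maximizes the linear function with coefficients $\ell-L(q)$ on $\Delta(A)$. Then so does $L(q)$, which has the same support. Comparing $L(q)$ with $\ell$ gives $(\ell-L(q))\cdot(\ell-L(q))\le0$, so $L(q)=\ell$. The converse is immediate. Existence follows from Brouwer's theorem.
\end{proof}

Fix $\theta\in\Theta$. For a voter $i$ and a round $h$, let
\[
v_i^h(a)=\E\big[\theta_i(\maj(a,s_{-i}^h))\cdot\mathbf 1\{\text{the other two votes in round $h$ differ}\}\big],
\]
where $i$ votes for $a$ and the other two vote according to $\sigma$. When the other two agree, his vote has no effect. So in round $h$ he maximizes $v_i^h(a)-R\kappa_h\pi_i^h(a)$. Note that $\|v_i^h\|\le R\nu_h$.

\begin{claim}\label{cl:votes}
At every rest point at $\theta$, we have $\sigma_i^h=q^h$ for every voter $i$ and every round $h\ge1$.
\end{claim}

\begin{proof}
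We argue by induction on $h$. Suppose that the claim holds in all earlier rounds. At most $|A|-1$ of those rounds have $\nu_{h'}>0$. Hence
\[
\sum_{h'\le h}\Big(\nu_{h'}+\frac1H\Big)\le(|A|-1)+1+1 .
\]
By \eqref{eq:budget}, $\kappa_h=\nu_h+1/H$. Since $\pi_i^h$ is fixed by the adjustment rule, $\pi_i^h\cdot(\sigma_i^h-q^h)=\|\sigma_i^h-q^h\|_1$. Optimality of $\sigma_i^h$ now gives
\[
0\le(v_i^h-R\kappa_h\pi_i^h)\cdot(\sigma_i^h-q^h)\le R(\nu_h-\kappa_h)\,\|\sigma_i^h-q^h\|_1=-\frac RH\,\|\sigma_i^h-q^h\|_1 .
\]
So $\sigma_i^h=q^h$.
\end{proof}

At a rest point, Claim \ref{cl:clear} gives $\sigma_i^0=q$ and $\theta_i-p_i\in N(q)$ for every $i$. Claims \ref{cl:invert} and \ref{cl:votes} give $g_0(\sigma)=L(q)=\ell^*(p,\zeta)$. Since $N(q)=N(L(q))$, the outcome belongs to the set \eqref{eq:hull}, which is $F(\theta)$.

Conversely, let $(p,\zeta)$ satisfy the conditions in \eqref{eq:hull}. By Claim \ref{cl:invert}, choose $q$ with $L(q)=\ell^*(p,\zeta)$. Let $\sigma_i^0=q$ and $\sigma_i^h=q^h$, independently across rounds. As in the proof of Claim \ref{cl:votes}, $\kappa_h=\nu_h+1/H$ for every $h$. So $\pi_i^h=v_i^h/(R\kappa_h)$ lies in $[-1,1]^A$, and it makes voter $i$ indifferent in round $h$. This gives a rest point with outcome $(\ell^*,t^*)(p,\zeta)$. The outcomes of the rest points at $\theta$ are therefore exactly the elements of $F(\theta)$.

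\subsubsection*{Bounds}

At a rest point, only round 0 and at most $|A|-1$ voting rounds are random. Hence $\|g_0(s)-g_0(\sigma)\|\le|A|/(H+1)$ whenever $\sigma(s)>0$. Choose $H$ so that $|A|/(H+1)\le\varepsilon$ and $2n\bar T\le\varepsilon/2$. Proposition \ref{prop:sim}, applied with $\varepsilon/2$, gives a finite mechanism that implements $F$ and satisfies (a), (b) and (c). \qed

\subsection{Proof of Theorem \ref{thm:open}}\label{app:open}

Let $\bar\Theta$ be the closure of $\Theta$, which is compact and semialgebraic. Suppose that a finite mechanism implements $F$. By Lemma \ref{lem:nec}, its equilibrium outcome correspondence on $\bar\Theta$ is Maskin monotonic and has a compact semialgebraic graph. This correspondence agrees with $F$ on $\Theta$, and its graph contains the closure of the graph of $F$. Necessity follows.

For sufficiency, let $\hat F(p)$, for $p\in\bar\Theta$, be the convex hull of the outcomes $x$ such that $(p,x)$ lies in the closure of the graph of $F$. Since that graph is bounded, $\hat F$ has nonempty values. By Carath\'eodory's theorem and (S1), its graph is compact and semialgebraic. By Lemma \ref{lem:hull}, some finite mechanism implements $\hat F^\uparrow$ on $\bar\Theta$.

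Let $\theta\in\Theta$. Clearly $F(\theta)\subseteq\hat F^\uparrow(\theta)$. Conversely, let $x=(\ell,t)\in\hat F(p)$ with $\theta_i-p_i\in N(\ell)$ for every $i$. Write $x$ as a convex combination, with positive weights, of outcomes $x^k=(\ell^k,t^k)$ such that each $(p,x^k)$ lies in the closure of the graph of $F$. The support of $\ell^k$ lies in that of $\ell$, so $\theta_i-p_i\in N(\ell^k)$. By Lemma \ref{lem:price} and monotonicity in the limit, each $x^k$ belongs to $F(\theta)$. Since $F(\theta)$ is convex, so does $x$. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\small
\item Abreu, D., and H. Matsushima (1992): ``Virtual Implementation in Iteratively Undominated Strategies: Complete Information,'' \emph{Econometrica}, 60, 993--1008.
\item Abreu, D., and H. Matsushima (1994): ``Exact Implementation,'' \emph{Journal of Economic Theory}, 64, 1--19.
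\item Abreu, D., and A. Sen (1991): ``Virtual Implementation in Nash Equilibrium,'' \emph{Econometrica}, 59, 997--1021.
\item Banerjee, S., Y.-C. Chen, and Y. Sun (2025): ``Correlated Equilibrium Implementation: Navigating toward Social Optima with Learning Dynamics,'' arXiv:2506.03528.
\item Blumrosen, L., N. Nisan, and I. Segal (2007): ``Auctions with Severely Bounded Communication,'' \emph{Journal of Artificial Intelligence Research}, 28, 233--266.
\item Bochnak, J., M. Coste, and M.-F. Roy (1998): \emph{Real Algebraic Geometry}, Springer.
\item Browder, F. E. (1960): ``On Continuity of Fixed Points under Deformations of Continuous Mappings,'' \emph{Summa Brasiliensis Mathematicae}, 4, 183--191.
\item Bubelis, V. (1979): ``On Equilibria in Finite Games,'' \emph{International Journal of Game Theory}, 8, 65--79.
\item Chen, Y.-C., T. Kunimoto, Y. Sun, and S. Xiong (2021a): ``Maskin Meets Abreu and Matsushima,'' arXiv version of October 2021; published in \emph{Theoretical Economics}, 17 (2022).
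\item Chen, Y.-C., T. Kunimoto, Y. Sun, and S. Xiong (2021b): ``Rationalizable Implementation in Finite Mechanisms,'' \emph{Games and Economic Behavior}, 129, 181--197.
\item Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou (2009): ``The Complexity of Computing a Nash Equilibrium,'' \emph{SIAM Journal on Computing}, 39, 195--259.
\item Datta, R. S. (2003): ``Universality of Nash Equilibria,'' \emph{Mathematics of Operations Research}, 28, 424--432.
\item Dold, A. (1974): ``The Fixed Point Index of Fibre-Preserving Maps,'' \emph{Inventiones Mathematicae}, 25, 281--297.
\item Etessami, K., and M. Yannakakis (2010): ``On the Complexity of Nash Equilibria and Other Fixed Points,'' \emph{SIAM Journal on Computing}, 39, 2531--2597.
\item Hurwicz, L. (1979): ``Outcome Functions Yielding Walrasian and Lindahl Allocations at Nash Equilibrium Points,'' \emph{Review of Economic Studies}, 46, 217--225.
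\item Jackson, M. O. (1992): ``Implementation in Undominated Strategies: A Look at Bounded Mechanisms,'' \emph{Review of Economic Studies}, 59, 757--775.
\item Levy, Y. J. (2016): ``Projections and Functions of Nash Equilibria,'' \emph{International Journal of Game Theory}, 45, 435--459.
\item Mas-Colell, A. (1974): ``A Note on a Theorem of F. Browder,'' \emph{Mathematical Programming}, 6, 229--233.
\item Maskin, E. (1999): ``Nash Equilibrium and Welfare Optimality,'' \emph{Review of Economic Studies}, 66, 23--38.
\item Matsushima, H. (1988): ``A New Approach to the Implementation Problem,'' \emph{Journal of Economic Theory}, 45, 128--144.
\item McLennan, A. (1991): ``Approximation of Contractible Valued Correspondences by Functions,'' \emph{Journal of Mathematical Economics}, 20, 591--598.
\item McLennan, A. (2018): \emph{Advanced Fixed Point Theory for Economics}, Springer.
\item Mezzetti, C., and L. Renou (2012): ``Implementation in Mixed Nash Equilibrium,'' \emph{Journal of Economic Theory}, 147, 2357--2375.
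\item Mount, K., and S. Reiter (1974): ``The Informational Size of Message Spaces,'' \emph{Journal of Economic Theory}, 8, 161--192.
\item Nash, J. (1951): ``Non-Cooperative Games,'' \emph{Annals of Mathematics}, 54, 286--295.
\item Nisan, N., and I. Segal (2006): ``The Communication Requirements of Efficient Allocations and Supporting Prices,'' \emph{Journal of Economic Theory}, 129, 192--224.
\item Reichelstein, S., and S. Reiter (1988): ``Game Forms with Minimal Message Spaces,'' \emph{Econometrica}, 56, 661--692.
\item Roughgarden, T. (2014): ``Barriers to Near-Optimal Equilibria,'' \emph{Proceedings of the 55th IEEE Symposium on Foundations of Computer Science}, 71--80.
\item Segal, I. (2007): ``The Communication Requirements of Social Choice Rules and Supporting Budget Sets,'' \emph{Journal of Economic Theory}, 136, 341--378.
\item van den Dries, L. (1998): \emph{Tame Topology and O-minimal Structures}, Cambridge University Press.
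\item Vigeral, G. (n.d.): ``A Characterization of Sets of Equilibrium Payoffs of Finite Games with at Least 3 Players,'' working paper, Universit\'e Paris-Dauphine.
\item Vigeral, G., and Y. Viossat (2016): ``Semi-Algebraic Sets and Equilibria of Binary Games,'' \emph{Operations Research Letters}, 44, 19--24; arXiv:1601.01895.
\item Walker, M. (1981): ``A Simple Incentive Compatible Scheme for Attaining Lindahl Allocations,'' \emph{Econometrica}, 49, 65--71.
\end{list}

\end{document}
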